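# On the complexity of dynamical flow networks with a single feedback-controlled outflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Como and Nilsson proved that a point-queue network with constant out-connected routing and Lipschitz continuous outflow control has a unique solution. For constant inflows and controls this solution is also simple: each cell has at most one busy period, and the state at any time is given by a linear program. We show that one feedback controller ends this simplicity. We consider acyclic networks with constant bounded inflows in which one initially empty source cell is served by the Generalized Proportional Allocation controller and all other cells have unit capacity. With $n$ cells, no cell has more than $2^{n-1}+1$ busy periods, while a corridor of $6m+6$ cells produces more than $2^m$ in unit time. For rational data in binary and $\nu$ in unary, deciding whether a cell is empty at time $1$ or holds at least $2^{-\nu}$ is PSPACE-complete. Under the Exponential Time Hypothesis, approximating that volume within $\varepsilon$ requires a positive power of $1/\varepsilon$ in time. With a second feedback-controlled cell, it is PSPACE-hard to tell whether a volume equals $0$ or $1$ at a time given in unary.

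## 1. Introduction

Point-queue networks are a standard model for signalized road traffic and for fluid limits of queueing systems. A nonempty cell releases flow at the rate its controller allows, whereas an empty cell can only pass on what it receives. The dynamics therefore switch whenever a cell empties or starts to fill. Building on the reflection map of Harrison and Reiman [7], Como and Nilsson [3, 4] proved existence and uniqueness of solutions for every Lipschitz continuous feedback. Their main example is the Generalized Proportional Allocation (GPA) controller [11].

Without feedback, much more than well-posedness is known. For constant inflows and service rates, the solution is piecewise linear and a cell that has emptied stays empty [1]. Hosseini and Savla [8] use this monotonicity to construct solutions for piecewise constant data from one switching time to the next. It is natural to ask whether the theorem of [3] can be strengthened in the same direction, at least for simple controllers. Does the solution have polynomially many pieces? If not, can it still be evaluated efficiently, for instance through the geometrically convergent iteration that proves its existence?

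In this paper we answer the first question negatively, and the second negatively unless P = PSPACE. Our networks are acyclic, have constant inflows and no delays, and use only two ingredients from the first example of [3]: unit-capacity cells and the GPA rule. The latter is applied to a single source cell. For this class we prove the following.

- The largest possible number of busy periods of a cell is $2^{\Theta(n)}$, where $n$ is the number of cells (Theorem 3.1).
- Computing a prescribed number of digits of the state at time $1$ is PSPACE-hard, and can be done in polynomial space. Under the Exponential Time Hypothesis, the dependence of plain time stepping on the accuracy is optimal up to the value of the exponent (Theorem 4.1).
- After adding one cell whose service rate decreases with its volume, prediction over a polynomially long horizon is PSPACE-hard even at constant accuracy (Theorem 4.2).

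These are worst-case results. The constructions use exactly specified parameters that have polynomially many bits but may be exponentially large or small.

The closest lower bounds we know of concern point queues with route choice and transit times. Cominetti, Correa and Olver [2] construct dynamic equilibria with exponentially many phases. Graf and Harks [6] prove superpolynomial output size and NP-hardness results for instantaneous equilibria. Hardness is also known for optimal control of queueing networks [13], and stability is undecidable for Skorokhod problems with general reflection matrices [5]. Here nothing is chosen or optimized, the routing is fixed and acyclic, and the horizon is finite. We are not aware of an earlier superpolynomial lower bound in this setting.

Kawamura [10] proved that Lipschitz ordinary differential equations can have PSPACE-complete solutions. His vector field may be any polynomial-time computable Lipschitz function, so it can evaluate a Boolean formula itself. Our controllers contain neither a formula nor a clock, and both must be produced by queues running empty. We borrow from [10] the idea of sweeping through all truth assignments in time with a layered system, and from Papadimitriou [12] the use of averages as quantifiers. Doubling the teeth of a sawtooth layer by layer is familiar from neural networks [15]. That construction uses negative weights, which a routing matrix does not have.

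### 1.1. Notation

We write $[a]_+=\max(a,0)$ and $[a]_-=\max(-a,0)$. Vector inequalities are entry-wise, and $\|\cdot\|$ is the supremum norm on $[0,1]$. The running maximum of a continuous function $f$ is
$$\mathcal Mf(t)=\max_{0\le s\le t}[f(s)]_+ .$$
It is nondecreasing, is locally constant wherever $\mathcal Mf>f$, and is Lipschitz if $f$ is. Moreover, $\|\mathcal Mf-\mathcal Mg\|\le\|f-g\|$. For sequences we likewise put $\mathcal Mv(k)=\max_{0\le k'\le k}[v(k')]_+$. Constants in $O(\cdot)$ are absolute.

## 2. Model

We use the model of [3]. The cells are the links of a directed multigraph $\mathcal G$ without self-loops. Cell $i$ has volume $x_i$, exogenous inflow $\lambda_i$ and outflow $z_i$. A constant fraction $R_{ij}\ge0$ of $z_i$ enters cell $j$. Here $\sum_jR_{ij}\le1$, and $R_{ij}=0$ unless the head of $i$ is the tail of $j$. Given a controller $\zeta$, the dynamics are
$$\dot x=\lambda-(I-R^T)z, \tag{2.1}$$
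$$x\ge0,\qquad 0\le z\le\zeta(x),\qquad x^T(\zeta(x)-z)=0. \tag{2.2}$$
A solution is a pair of a locally absolutely continuous $x$ and a measurable $z$ that satisfy (2.1)–(2.2) almost everywhere.

The main theorem of [3] states that there is exactly one solution from each $x(0)\ge0$, provided that $\lambda\ge0$ is bounded and measurable, $\zeta\ge0$ is Lipschitz continuous, and $R$ is out-connected. The last condition means that flow from every cell can eventually leave the network. It holds whenever $\mathcal G$ is acyclic.

**Definition 2.1.** A *single-controller network* consists of an acyclic $\mathcal G$, a routing matrix $R$, constant inflows $\lambda_i\in[0,2]$, an initial state $x(0)\ge0$ and a number $\kappa\ge1$. A distinguished cell $0$ is initially empty and receives no flow from other cells. The controller is
$$\zeta_0(x)=\frac{x_0}{x_0+\kappa},\qquad \zeta_i(x)=1\quad(i\ne0).$$
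The network is a *corridor* if its nodes lie on a line and every link joins a node to the next one.

The function $\zeta_0$ is the GPA controller of a junction with one incoming link.

A *busy period* of cell $i$ in $[0,T]$ is a connected component of $\{t\in[0,T]:x_i(t)>0\}$. A *route* is a nonempty sequence of cells with a positive routing fraction from each cell to the next. In an acyclic network with $n$ cells, the number $p_i$ of routes ending in $i$ satisfies
$$p_i=1+\sum_{j:R_{ji}>0}p_j\le2^{n-1}.$$

The first example below recalls the classical open-loop picture. The second shows the mechanism behind our constructions.

**Example 2.2.** Let $\lambda$ and $\zeta$ be constant, and put $y(t)=x(0)+t(\lambda-(I-R^T)\zeta)$. The solution is $x=y+(I-R^T)w$, where $w(t)$ is the least vector $w\ge0$ with $y(t)+(I-R^T)w\ge0$; compare [1]. Thus $x(t)$ is obtained from one linear program. Each $w_i$ is convex and nondecreasing in $t$. The volume $x_i$ is concave until $w_i$ leaves zero, and vanishes afterwards. Hence every cell has at most one busy period.

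**Example 2.3.** Feed a unit-capacity cell with the sawtooth inflow $3/8+(t\bmod1)$, starting from volume $9/128$. The cell empties at $t=1/8$, stays empty until $t=5/8$, and is back at $9/128$ at $t=1$. Its outflow is $3/8+t$ on $[1/8,5/8)$ and $1$ on the rest of the period. The downward jump of the flow has moved from $0$ to $1/8$.

Two such cells, half a period apart, have total outflow $3/2+((t-1/8)\bmod\frac12)$. Their total inflow is also a sawtooth of period $1/2$, but with a different phase. So merging halves the period, and queueing supplies the new phases needed to halve it again.

## 3. Number of Busy Periods

In this section we determine the order of growth of the number of busy periods.

**Theorem 3.1.**

(i) *In a single-controller network with $n$ cells, cell $i$ has at most $p_i+1\le2^{n-1}+1$ busy periods in any interval $[0,T]$.*

(ii) *For every $m\ge1$ there is a single-controller corridor with $6m+6$ cells, and at most six parallel links between consecutive nodes, in which a cell with $p_i<5\cdot2^m$ has more than $2^m$ busy periods in $[0,1]$.*

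In particular, the bound in terms of routes is sharp up to a constant factor.

The reflection map [7] expresses the solution of an acyclic network through nested running maxima. Our first step is a converse. A *circuit* with $q$ *gates* is a list of functions on $[0,1]$ of the form
$$w_0(t)=-\frac{t^2}{2},\qquad w_i=\mathcal Mf_i,\qquad f_i=\alpha_i+\beta_it+\sum_{0\le j<i}a_{ji}w_j\quad(1\le i\le q), \tag{3.1}$$
with rational coefficients and $a_{ji}\ge0$. A formula $\alpha+\beta t+\sum_ja_jw_j$ with rational coefficients and $a_j\ge0$ is called an *expression*. Its *weight* is $|\alpha|+|\beta|+\sum_ja_j\gamma_j$, where $\gamma_0=1$ and $\gamma_i$ is one plus the weight of $f_i$. The weight of the circuit is $\max_i\gamma_i$.

A circuit is *layered* if $w_0$ alone forms layer $0$ and every gate uses only the layer immediately before its own.

**Lemma 3.2.** *Given a circuit and a rational $\kappa\ge1$, put $\rho_i=2^{-i}/(\kappa\gamma_i)$. One can construct in polynomial time a single-controller network with parameter $\kappa$, containing cells $0,\dots,q$, whose solution satisfies*
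$$x_i=\rho_i(\tilde w_i-\tilde f_i),\qquad z_i=1-\rho_i\dot{\tilde w}_i\qquad(1\le i\le q) \tag{3.2}$$
*on $[0,1]$. Here $\tilde f_i$ and $\tilde w_i$ are given by (3.1) with $w_0$ replaced by a Lipschitz function $\tilde w_0$, and*
$$\|\tilde f_i-f_i\|\le\gamma_i/\kappa,\qquad\|\tilde w_i-w_i\|\le\gamma_i/\kappa. \tag{3.3}$$
*If the circuit is layered, the network has no other cells and is a corridor in which each layer is a bundle of parallel links.*

*Proof.* Set $\lambda_0=1$. For $1\le i\le q$ and $0\le j<i$, set
$$R_{ji}=\frac{a_{ji}\rho_i}{\rho_j}=2^{j-i}\,\frac{a_{ji}\gamma_j}{\gamma_i},\qquad \lambda_i=1-\sum_{1\le j<i}R_{ji}-\rho_i\beta_i,\qquad x_i(0)=\rho_i[f_i(0)]_- .$$
All other entries of $R$ are zero. Since $\sum_ja_{ji}\gamma_j\le\gamma_i$, the row sums of $R$ are less than $1$ and its column sums are at most $1/2$. As $|\rho_i\beta_i|\le1/2$, we have $\lambda_i\in[0,2]$. All these numbers are computable in polynomial time.

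Cell $0$ satisfies $\dot x_0=1-z_0$ with $z_0=x_0/(x_0+\kappa)$. On $[0,1]$ this gives $x_0\le t$, hence $z_0\le1/\kappa$, and hence $x_0\ge(1-1/\kappa)t$. From $\kappa z_0=x_0(1-z_0)$ we obtain
$$(1-2/\kappa)\,t\le\kappa z_0(t)\le t. \tag{3.4}$$
Let $\tilde w_0(t)=-\kappa\int_0^tz_0$. Then $z_0=-\rho_0\dot{\tilde w}_0$, $\tilde w_0(0)=0$ and $\|\tilde w_0-w_0\|\le1/\kappa$. Induction on $i$ gives (3.3) and $\tilde f_i(0)=f_i(0)$.

Now take (3.2) as the definition of $x_i$ and $z_i$. The initial condition holds, and almost everywhere
$$\dot x_i=(1-z_i)-\rho_i\beta_i+R_{0i}z_0-\sum_{1\le j<i}R_{ji}(1-z_j)=\lambda_i+\sum_{0\le j<i}R_{ji}z_j-z_i .$$
The properties of $\mathcal M$ give $x_i\ge0$, $z_i\le1$, and $z_i=1$ wherever $x_i>0$. Almost everywhere on $\{x_i=0\}$ we have $\dot x_i=0$. There $z_i$ equals the inflow of cell $i$, which is nonnegative by induction. Thus (3.2) defines a solution, and it is the only one by [3].

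It remains to choose the graph. In the layered case, let the cells of layer $r$ be parallel links from node $r$ to node $r+1$. In general, give each cell its own two nodes. Whenever $R_{ji}>0$, add a link from the head of $j$ to the tail of $i$. This link is initially empty, has no exogenous inflow, receives $R_{ji}z_j$, and sends all its outflow to $i$. Its inflow is at most $1$, so it stays empty and the other cells are unaffected. ∎

We next generalize Example 2.3. For $0<\ell\le h$ and $\phi\in\mathbb R$, let $P_{h,\phi,\ell}$ be the Lipschitz function on $\mathbb R$ that vanishes at $0$ and has the $h$-periodic derivative
$$\dot P_{h,\phi,\ell}(t)=\begin{cases}0,&\phi-h<t<\phi-\ell,\\ \phi-t,&\phi-\ell<t<\phi.\end{cases}$$
It rises by $\ell^2/2$ on each interval of $[\phi-\ell,\phi]+h\mathbb Z$ and is constant in between. We write $S_{h,\phi}=P_{h,\phi,h}$, whose derivative is a sawtooth. Both functions depend on $\phi$ only modulo $h$.

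**Lemma 3.3.** *Let $0<\ell<h\le1$ and $\phi$ be rational, and put $c=\phi+h/2+\ell^2/(2h)$. There is a rational $\alpha\in[0,1/2]$, computable in polynomial time, such that*
$$f(t)=S_{h,\phi}(t)-\frac{h^2-\ell^2}{2h}\,t-\alpha$$
*satisfies $\mathcal Mf=P_{h,c,\ell}$ for $t\ge0$. Moreover, $\mathcal Mf>f$ outside $[c-\ell,c]+h\mathbb Z$.*

*Proof.* Let $F(t)=S_{h,\phi}(t)-(h^2-\ell^2)t/(2h)$ for $t\in\mathbb R$. Then $F(t+h)=F(t)+\ell^2/2$, and
$$F(t)=F(c)-\frac{(t-c)^2}{2}\qquad(\phi\le t\le\phi+h).$$
We have $\phi<c-\ell<c<\phi+h$, because $c-\ell-\phi=(h-\ell)^2/(2h)$ and $\ell<h$. The supremum of $F$ over $(-\infty,\phi]$ is therefore $F(c-h)=F(c)-\ell^2/2$.

Put $\bar F(t)=\sup_{s\le t}F(s)$. This function equals $F(c)-\ell^2/2$ on $[\phi,c-\ell)$, equals $F$ on $[c-\ell,c]$, and equals $F(c)$ on $(c,\phi+h]$. It exceeds $F$ on the first and third intervals. The same description holds in every period, so $\bar F=\alpha+P_{h,c,\ell}$ with $\alpha=\bar F(0)$.

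The function $\bar F-F$ is periodic, is given by the formulas above, and takes values in $[0,h^2/2]$. Its value at $0$ is $\alpha$. Finally, for $t\ge0$,
$$\bar F(t)=\max\Big\{\alpha,\max_{0\le s\le t}F(s)\Big\}=\alpha+\mathcal M(F-\alpha)(t).\qquad∎$$

Thus, if $S_{h,\phi}$ is an expression of weight $\omega$, then $P_{h,c,\ell}$ is one further gate, with $\gamma_i\le\omega+2$.

**Lemma 3.4.** *For $m\ge0$ one can construct, in time polynomial in $m$, a layered circuit of weight $O(2^m)$ with four gates in layer $1$ and six in each of the layers $2,\dots,m+1$, with the following property. For $0\le j\le m$, $h=2^{-j}$ and $\phi\in\frac h4\mathbb Z$, the function $S_{h,\phi}$ coincides on $[0,1]$ with an expression in the gates of layer $j+1$, of weight at most $11\cdot2^j-4$.*

*Proof.* Layer $1$ consists of $\mathcal M(t+w_0)=t-t^2/2=S_{1,0}$ and of $\mathcal M(t-\phi)=[t-\phi]_+$ for $\phi\in\{\frac14,\frac12,\frac34\}$. For these three phases,
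$$S_{1,\phi}=S_{1,0}-(1-\phi)t+[t-\phi]_+ .$$
All four expressions have weight at most $7$.

Suppose the four functions of period $h$ are available. Lemma 3.3 with $\ell=h/2$ has $c=\phi+5h/8$. It yields four gates $P_{h,c,h/2}$, one for each $c\in\frac h8+\frac h4\mathbb Z$ modulo $h$. Comparing derivatives gives
$$S_{h/2,c}=P_{h,c,h/2}+P_{h,c+h/2,h/2},\qquad c\in\{h/8,\,3h/8\}, \tag{3.5}$$
$$S_{h/2,\phi}=\tfrac12\big(S_{h,\phi}+S_{h,\phi+h/2}\big)-\tfrac h4\,t,\qquad\phi\in\{0,\,h/4\}. \tag{3.6}$$
The two functions in (3.6) are nondecreasing and vanish at $0$, so they equal their running maxima. They are the other two gates of the new layer. Equations (3.5) and (3.6) provide all four phases of period $h/2$.

The largest weight of the four expressions changes from $\omega$ to at most $2\omega+4$, which gives the stated bound. Every gate occurs with coefficient $1$ in one of the expressions, so the circuit has weight $O(2^m)$. ∎

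*Proof of Theorem 3.1.* (i) Say that a function *drops only in* a finite set $D\subset(0,T)$ if it is almost everywhere equal to a nondecreasing function on each component of $(0,T)\setminus D$. We show along a topological order that $z_i$ drops only in a set $D_i$ with $|D_i|\le p_i$. The bound on busy periods is obtained on the way.

The volume $x_0$ solves a scalar autonomous equation from $0$, so it is nondecreasing. Hence cell $0$ has at most one busy period, and we may take $D_0=\emptyset$.

Let $i\ne0$. The total inflow of cell $i$ drops only in $D=\bigcup_{j:R_{ji}>0}D_j$, and $|D|\le p_i-1$. A busy period containing neither $0$ nor $T$ must meet $D$. Otherwise $x_i$ would be convex on it and zero at both ends, and so could not be positive. There are therefore at most $|D|+2\le p_i+1$ busy periods.

Let $D_i$ consist of the points of $D$ outside all busy periods, together with the right endpoints of busy periods that lie in $(0,T)$. Each busy period that contributes an endpoint contains a point of $D$, except possibly the one containing $0$. Hence $|D_i|\le|D|+1\le p_i$.

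On a component of $(0,T)\setminus D_i$, the cell is first empty and then busy, where either part may be absent. On the first part $z_i$ equals the inflow, which is nondecreasing and at most $1$ there. On the second part $z_i=1$. So $z_i$ drops only in $D_i$.

(ii) Let $h=2^{-m}$. Append to the circuit of Lemma 3.4 the gate $w=\mathcal Mf=P_{h,5h/8,h/2}$ that Lemma 3.3 produces from $S_{h,0}$. Lemma 3.2 gives a corridor with $1+4+6m+1$ cells. We have
$$w(kh)>f(kh)\quad(0\le k\le2^m),\qquad w((k+1)h)>w(kh)\quad(0\le k<2^m).$$
By (3.3), these finitely many inequalities also hold for $\tilde w$ and $\tilde f$ when $\kappa$ is large. The last cell is then nonempty at every time $kh$. It is empty somewhere between consecutive such times, since $\tilde w$ is constant on busy periods. It therefore has at least $2^m+1$ busy periods.

To count routes, sum $p_i$ over the gates occurring in one of the four expressions of period $2^{-j}$, and let $\pi_j$ be the largest such sum. Then $\pi_0\le3$, and (3.5)–(3.6) give $\pi_{j+1}\le2\pi_j+2$. At most $\pi_m+1\le5\cdot2^m-1$ routes end in the last cell. ∎

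## 4. Hardness of Prediction

A trajectory with many pieces may still be easy to evaluate, as the functions $S_{h,\phi}$ are. In this section we show that evaluation is hard in general. All network data are rational and written in binary, and $N$ denotes their total length.

We use two standard facts. First, deciding the truth of a quantified Boolean formula whose matrix is a conjunction of clauses with at most three literals is PSPACE-complete [14]. Second, the Exponential Time Hypothesis (ETH) implies that, for some $c_0>0$, 3-SAT with $m$ variables and $\mu$ clauses cannot be solved in time $O(2^{c_0(m+\mu)})$ [9].

**Theorem 4.1.**

(i) *The following promise problem is PSPACE-complete. Given a single-controller network, a cell $i$, and an integer $\nu$ in unary such that either $x_i(1)=0$ or $x_i(1)\ge2^{-\nu}$, decide which holds.*

(ii) *For single-controller networks and $0<\varepsilon<1$, the volume $x_i(1)$ can be approximated within $\varepsilon$ in time $\varepsilon^{-1}\operatorname{poly}(N,\log(1/\varepsilon))$. Under ETH there is $\alpha>0$ such that no algorithm does so in time $\varepsilon^{-\alpha}\operatorname{poly}(N)$.*

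**Theorem 4.2.** *Consider acyclic networks obtained from a single-controller network by attaching one downstream cell $a$ with $\zeta_a(x)=[2-x_a]_+$. Given such a network and an integer $T$ in unary with $x_a(T)\in\{0,1\}$, it is PSPACE-hard to decide which value occurs.*

We first work in discrete time. Write $k\in\{0,\dots,2^m-1\}$ as $k=\sum_{j=1}^mb_j2^{m-j}$, with bits $b_j$. Call a sequence $A(k)$ *affine* if it is a rational affine function of these bits. Two examples are
$$K_j=\sum_{i\le j}b_i2^{j-i},\qquad r_j=\sum_{i>j}b_i2^{m-i}.$$
A *discrete circuit* is a list of gates
$$v_i=\mathcal M\Big(A_i+\sum_{1\le j<i}a_{ji}v_j\Big),\qquad 1\le i\le q, \tag{4.1}$$
where $A_i$ is affine, $|A_i|\le2^{m+1}$, and the $a_{ji}\ge0$ are rational with $\sum_ja_{ji}\le2$.

**Lemma 4.3.** *Let $\Phi=Q_2b_2\cdots Q_mb_m\,\psi(b_2,\dots,b_m)$, where $m\ge2$ and $\psi$ is a conjunction of $\mu\ge1$ clauses with at most three literals each. One can construct in polynomial time a discrete circuit with at most $4\mu+2m$ gates whose last gate $v$ satisfies*
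$$v(0)=0,\qquad v(2^{m-1}-1)=v(2^m-1)=g.$$
*Here $g=1$ if $\Phi$ is true, and $g\le1-2^{1-m}/\mu$ if $\Phi$ is false.*

*Proof.* For fixed $j$, a *block* is an interval of indices on which $K_{j-1}$ takes a given value. The bit $b_j$ is $0$ on the first half of each block and $1$ on the second half.

*Step 1: clauses.* Let $u_0,u_1$ be $\{0,1\}$-valued functions of $b_{j+1},\dots,b_m$. For $\beta\in\{0,1\}$, the function $F_\beta=r_j+u_\beta$ is nonnegative and nondecreasing in $r_j$. Let $H_\beta\le2^{m-j}$ be its last value. We claim that
$$\mathcal M\big(F_1+H_1(K_{j-1}+b_j-1)\big)=H_1K_{j-1}+b_jF_1, \tag{4.2}$$
$$\mathcal M\big(F_0+H_0K_{j-1}\big)=H_0K_{j-1}+(1-b_j)F_0+b_jH_0. \tag{4.3}$$

We argue by induction over the blocks. The two running maxima enter the block $K_{j-1}=K$ with the values $H_1K$ and $H_0K$. For $K=0$ this is due to the positive part in $\mathcal M$. In (4.2) the argument is at most $H_1K$ on the first half. On the second half it equals $H_1K+F_1$, which is nondecreasing and ends at $H_1(K+1)$. In (4.3) the argument equals $H_0K+F_0$, ends the first half at $H_0(K+1)$, and repeats the same values on the second half. This proves the claim.

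Denote the two left-hand sides by $v'$ and $v''$. Adding the identities gives
$$b_ju_1+(1-b_j)u_0=v'+v''-\big((H_0+H_1)K_{j-1}+H_0b_j+r_j\big). \tag{4.4}$$
The subtracted sequence is affine and lies in $[0,2^m]$.

We may assume that the variables within each clause are distinct. A single literal is affine. Suppose that $C$ is a clause in bits after $b_j$. Taking $(u_0,u_1)=(C,1)$ or $(1,C)$ in (4.4) yields $b_j\vee C$ or $\neg b_j\vee C$, respectively. Hence at most four gates suffice to write a clause as a sum of at most two gates and an affine sequence bounded by $2^m$.

Let $g_m$ be the fraction of satisfied clauses. It is an affine sequence bounded by $2^m$ plus a nonnegative combination of gates with coefficient sum at most $2$.

*Step 2: quantifiers.* For $j=m,\dots,2$, define $g_{j-1}(b_1,\dots,b_{j-1})$ as the maximum of $g_j$ over $b_j$ if $Q_j=\exists$, and as its average over $b_j$ if $Q_j=\forall$. Each $g_j$ takes values in $[0,1]$ that are multiples of $2^{j-m}/\mu$. It equals $1$ exactly when the corresponding subformula is true. Since $b_1$ does not occur in $\Phi$, the function $g_1$ is a constant $g$ with the required gap.

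Say that a sequence $G$ *encodes* a function of $b_1,\dots,b_j$ if it is everywhere at most that function, with equality whenever $b_{j+1}=\dots=b_m=1$. Step 1 provides an encoding of $g_m$.

Suppose that $G$ encodes $g_j$. Let $e$ be one of $0$, $b_j$, $1-b_j$, and put $g^e=\max_{b_j}(g_j-e)$. Since $0\le g_j\le1$, the three choices give $\max_{b_j}g_j$, $g_j|_{b_j=0}$ and $g_j|_{b_j=1}$, respectively. We claim that
$$\mathcal M(G-e+K_{j-1})-K_{j-1} \tag{4.5}$$
encodes $g^e$ as a function of $b_1,\dots,b_{j-1}$.

Indeed, consider the block $K_{j-1}=K$. On earlier blocks the argument of $\mathcal M$ is at most $K$. On this block it is at most $K+g^e$, and it attains that value at the end of one of the two halves. As $g^e\ge0$, the claim follows.

If $Q_j=\exists$, use (4.5) with $e=0$. If $Q_j=\forall$, average (4.5) over the other two choices. In both cases at most two new gates give an encoding of $g_{j-1}$.

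*Step 3: output.* Let $G$ encode $g_1=g$, and put $v=\mathcal M(G+b_2-1)$. Then $v(0)=0$ and $v\le g$. At $k=2^{m-1}-1$ all bits after $b_1$ equal $1$, so $v=g$ from there on. Each gate used in the three steps meets the bounds required in (4.1). ∎

The next lemma returns to continuous time. Its point is that affine sequences with coefficients of either sign can be formed from nonnegative multiples of staircases and a linear drift.

**Lemma 4.4.** *Given a discrete circuit with $q$ gates and last gate $v$, and a rational $0<\eta\le1$, one can construct in polynomial time a circuit with $O(m+q)$ gates and weight at most $2^{O(m+q)}/\eta^2$ whose last gate $V$ satisfies*
$$|V(t)-v(k)|\le\eta\qquad(t\in W_k,\ 0\le k<2^m).$$
*The $W_k\subset[k2^{-m},(k+1)2^{-m}]$ are nonempty closed intervals, with $0\in W_0$ and $1\in W_{2^m-1}$.*

*Proof.* Put $\Delta=2^{m+2}$ and $\ell=2^{-q-m}\eta/\Delta$. Let $W_k$ consist of the points of $[k2^{-m},(k+1)2^{-m}]$ at distance at least $\ell$ from $2^{-m}\mathbb Z\cap(0,1)$.

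Start from the circuit of Lemma 3.4. For $1\le j\le m$, apply Lemma 3.3 to $S_{h,0}$ with $h=2^{1-j}$, and let $L_j$ be $2/\ell^2$ times the resulting gate. Then $L_j(0)=0$. The function $L_j$ rises by $1$ within distance $\ell$ of every odd multiple of $2^{-j}$, and is constant elsewhere.

Let $A$ be affine with $|A|\le\Delta/2$. For $0<k<2^m$, the point $k2^{-m}$ is an odd multiple of $2^{-j}$ for exactly one $j$. Passing from $k-1$ to $k$ turns $b_j$ on, turns all later bits off, and keeps the earlier bits. Hence $A(k)-A(k-1)$ is a number $d_j$ that depends only on $j$, and $|d_j|\le\Delta$. It follows that
$$\hat A=A(0)+\sum_{j=1}^m(d_j+\Delta)L_j$$
is a nondecreasing expression that equals $A(k)+\Delta k$ on $W_k$.

For each gate in (4.1), write $u_i=A_i+\sum_{j<i}a_{ji}v_j$ and define
$$U_i=\hat A_i+\sum_{j<i}a_{ji}V_j,\qquad V_i=\mathcal M(U_i-\Delta2^mt).$$
The function $U_i$ is nondecreasing. Put $\delta=\Delta2^m\ell=2^{-q}\eta$. Assume that $|V_j-v_j(k)|\le E$ on $W_k$ for all $j<i$ and all $k$. Then $|U_i-u_i(k)-\Delta k|\le2E$ on $W_k$.

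Fix $t\in W_k$. For $k'\le k$, the point $s=\min W_{k'}$ satisfies $s\le t$ and $s\le k'2^{-m}+\ell$. Therefore
$$U_i(s)-\Delta2^ms\ge u_i(k')-2E-\delta.$$
Conversely, given $0\le s\le t$, let $k'\le k$ be the least index with $s\le\max W_{k'}$. Then $s\ge k'2^{-m}-\ell$ and $U_i(s)\le U_i(\max W_{k'})$. Therefore
$$U_i(s)-\Delta2^ms\le u_i(k')+2E+\delta.$$
Taking maxima gives $|V_i(t)-v_i(k)|\le2E+\delta$. By induction, the error of $V=V_q$ is at most $(2^q-1)\delta\le\eta$.

Finally, each expression $\hat A_i-\Delta2^mt$ has weight $O(m2^m\Delta/\ell^2)$. Since $\sum_ja_{ji}\le2$, the circuit has weight $O(2^qm2^m\Delta/\ell^2)$, which is $2^{O(m+q)}/\eta^2$. ∎

We now combine the lemmas.

*Proof of Theorem 4.1.* *Lower bounds.* Given $\Phi$ as in Lemma 4.3, put $\eta=2^{-m-2}/\mu\le1/16$ and $\theta=1-4\eta$. If $\Phi$ is false, then $g\le1-8\eta$. Lemmas 4.3 and 4.4 give a nondecreasing gate $V$ with $V(0)\le\eta$. It satisfies $V(1/2)\ge1-\eta$ if $\Phi$ is true, and $V(1)\le1-7\eta$ if $\Phi$ is false.

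Append the gate $\mathcal M(V-\theta)$. The resulting circuit has $O(m+\mu)$ gates and weight $\gamma\le2^{O(m+\mu)}$. Apply Lemma 3.2 with $\kappa=\gamma/\eta$, so that $\|\tilde V-V\|\le\eta$. Let $*$ denote the cell of the last gate, and let $\rho$ be its scale factor. Since $\tilde V$ is nondecreasing and $\tilde V(0)\le2\eta<\theta$, equation (3.2) gives
$$x_*(t)=\rho\,[\theta-\tilde V(t)]_+,\qquad\int_0^t(1-z_*)=\rho\,[\tilde V(t)-\theta]_+ .$$
Let $\nu=\lceil\log_2(1/(2\rho\eta))\rceil$, which is $O(m+\mu)$. Then
$$\begin{aligned}\Phi\text{ true}&\ \Longrightarrow\ x_*(1)=0\ \text{ and }\ \int_0^{1/2}(1-z_*)\ge2^{-\nu},\\ \Phi\text{ false}&\ \Longrightarrow\ x_*\ge2^{-\nu}\ \text{ and }\ z_*=1\ \text{ on }[0,1].\end{aligned} \tag{4.6}$$
The construction takes polynomial time, which proves the hardness in (i).

Now take all quantifiers existential and $\varepsilon=2^{-\nu-2}$. An algorithm running in time $\varepsilon^{-\alpha}\operatorname{poly}(N)$ would solve 3-SAT in time $2^{C\alpha(m+\mu)}\operatorname{poly}(m+\mu)$, with $C$ an absolute constant. This contradicts ETH when $\alpha<c_0/C$.

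*Upper bounds.* Consider any single-controller network with $n$ cells, and let $Z_i(t)=\int_0^tz_i$. Then $Z_0=\lambda_0t-x_0$. For $i\ne0$, the one-dimensional reflection formula [3, 7] reads
$$Z_i=t-\mathcal Mf_i,\qquad x_i=\mathcal Mf_i-f_i,\qquad f_i=t-x_i(0)-\lambda_it-\sum_jR_{ji}Z_j .$$
Each $f_i$ is $(n+2)$-Lipschitz.

Sweep a grid of dyadic step $\delta$ on $[0,1]$, rounding stored numbers to multiples of $\delta^2$. Update $x_0$ by Euler's method. Its vector field is bounded by $2$ and is $1$-Lipschitz, so the error is $O(\delta)$. Update the other cells in topological order, taking each running maximum over grid points only.

The largest error $E_i$ in $Z_i$ on the grid satisfies $E_i\le\sum_jR_{ji}E_j+O(n\delta)$. Since $R^n=0$ and $R^T$ does not increase the $\ell^1$ norm, $\sum_iE_i=O(n^3\delta)$. The same bound follows for the error in $x_i(1)$.

A step $\delta$ of order $\varepsilon/n^3$ gives the running time in (ii). Only current values and running maxima are stored, so the space used is polynomial in $N$ and $\log(1/\varepsilon)$. With $\varepsilon=2^{-\nu-2}$, this solves the problem in (i) in polynomial space. ∎

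*Proof of Theorem 4.2.* Take the network satisfying (4.6), and put $T=2\nu$. Multiplying $\kappa$ and $x(0)$ by $T$ changes its solution to $(Tx(t/T),z(t/T))$. In the rescaled network, $z_*=1$ on $[0,T]$ if $\Phi$ is false, and $\int_0^{T/2}(1-z_*)\ge T2^{-\nu}$ if $\Phi$ is true.

Cell $*$ sends no flow to other cells. Attach the cell $a$ to its head, with $R_{*a}=1$, $\lambda_a=0$ and $x_a(0)=1$. The upstream solution is unchanged. While $0<x_a<2$ we have $\dot x_a=z_*-2+x_a$. Since $z_*\le1$, it follows that
$$1-x_a(t)=\int_0^te^{t-s}(1-z_*(s))\,ds$$
until cell $a$ first becomes empty.

If $\Phi$ is false, then $x_a(T)=1$. If $\Phi$ is true, the integral at $t=T$ is at least $e^{\nu}T2^{-\nu}>1$, so the cell empties before time $T$. It then stays empty, because $\dot x_a<0$ whenever $0<x_a<1$. Hence $x_a(T)=0$. ∎

**Remark 4.5.** On the unit horizon, the lower bounds use the GPA rule only through (3.4). That estimate also holds for the linear demand function $\zeta_0(x)=x_0/\kappa$. It holds trivially if cell $0$ is replaced by an exogenous flow $t/\kappa$. So Theorem 3.1(ii) and the lower bounds in Theorem 4.1 apply to linear feedback, and also to open-loop unit-capacity networks whose inflows are affine in time. In particular, evaluating the Harrison–Reiman reflection map to a prescribed number of digits is a linear program when the input path has degree one. It is PSPACE-hard when the path has degree two, even for nilpotent $R$.

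## 5. Conclusions

The well-posedness theorem of Como and Nilsson cannot be supplemented by a polynomial bound on the number of switching times. Unless P = PSPACE, it cannot be supplemented by a polynomial-time evaluation procedure either. Both obstructions appear in acyclic networks with constant inflows and one GPA cell, and both are caused by the rule governing empty cells.

For single-controller networks, the base of the exponential growth in the number of busy periods lies between $2^{1/6}$ and $2$, and we do not know its value. We also leave open whether Theorem 4.2 remains true when every parameter has only logarithmically many bits.

## References

[1] H. Chen and A. Mandelbaum, *Discrete flow networks: bottleneck analysis and fluid approximations*, Math. Oper. Res., 16 (1991), pp. 408–446.

[2] R. Cominetti, J. Correa, and N. Olver, *Long term behavior of dynamic equilibria in fluid queuing networks*, arXiv:2112.10412.

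[3] G. Como and G. Nilsson, *On the well-posedness of dynamical flow networks with feedback-controlled outflows*, arXiv:2001.06097.

[4] G. Como and G. Nilsson, *On the well-posedness of deterministic queuing networks with feedback control*, Transp. Res. Part B, 150 (2021), pp. 323–335.

[5] D. Gamarnik and D. Katz, *The stability of the deterministic Skorokhod problem is undecidable*, Queueing Syst., 79 (2015), pp. 221–249.

[6] L. Graf and T. Harks, *A finite time combinatorial algorithm for instantaneous dynamic equilibrium flows*, arXiv:2007.07808.

[7] J. M. Harrison and M. I. Reiman, *Reflected Brownian motion on an orthant*, Ann. Probab., 9 (1981), pp. 302–308.

[8] P. Hosseini and K. Savla, *Queue length simulation for signalized arterial networks and steady state computation under fixed time control*, arXiv:1705.07493.

[9] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

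[10] A. Kawamura, *Lipschitz continuous ordinary differential equations are polynomial-space complete*, Comput. Complexity, 19 (2010), pp. 305–332.

[11] G. Nilsson and G. Como, *Generalized proportional allocation policies for robust control of dynamical flow networks*, IEEE Trans. Automat. Control, 67 (2022), pp. 32–47.

[12] C. H. Papadimitriou, *Games against nature*, J. Comput. System Sci., 31 (1985), pp. 288–301.

[13] C. H. Papadimitriou and J. N. Tsitsiklis, *The complexity of optimal queuing network control*, Math. Oper. Res., 24 (1999), pp. 293–305.

[14] L. J. Stockmeyer, *The polynomial-time hierarchy*, Theoret. Comput. Sci., 3 (1976), pp. 1–22.

[15] M. Telgarsky, *Benefits of depth in neural networks*, in Proc. 29th Conference on Learning Theory, 2016, pp. 1517–1539.
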